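# Wasserstein distances between max-stable laws and optimal recovery of the angular measure from maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gasser, Segers and Ragone (2026) compare extremal dependence structures through Wasserstein distances between angular measures in Aitchison coordinates. We show that this geometry describes the max-stable laws themselves. Up to constants depending only on the dimension $p$, the Wasserstein distance between two max-stable laws with Gumbel margins equals a sum of weighted Wasserstein–Aitchison distances over subvectors. This holds for all angular measures, including those with atoms or boundary mass. The angles of the maxima, taken without any threshold, determine the same distance up to a logarithm, which is necessary exactly when $p\ge3$. We deduce the minimax rates for estimating the angular measure from $T$ maxima with unknown margins, up to at most one factor $\log T$. For the Wasserstein distance on the simplex, the exponent is $1/2$ for $p=2$, $1/3$ for $p=3$ and $1/(p-1)$ for $p\ge4$. Unknown margins change the exponent only for $p=3$. The rates are attained by differentiating the Capéraà–Fougères–Genest estimator without smoothing and applying a convex projection.

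**Keywords:** Aitchison coordinate, Angular measure, Block maximum, Max-stable distribution, Minimax rate, Wasserstein distance

## 1 Introduction

Joint extremes in climatology and hydrology are often recorded as componentwise maxima, such as the annual maxima of rainfall, snowmelt and discharge in a catchment. Their limit laws are max-stable, with dependence encoded by an angular measure on the unit simplex. Comparing catchments by their extremal dependence therefore raises two questions. Which property of two angular measures makes their max-stable laws close? And how accurately do observed maxima determine the angular measure?

Clustering methods differ in how much of the dependence structure they retain. Bernard et al. (2013) used maxima and one coefficient per pair of sites. Vignotto et al. (2021) compared cell probabilities of threshold exceedances, and O'Toole et al. (2025) compared fitted conditional models. Gasser et al. (2026), building on Lhaut et al. (2025), compared entire angular measures by optimal transport in Aitchison coordinates and proved consistency of the resulting clustering. Their theorem requires a high radial threshold, a projection onto a ball, and the absence of mass on the boundary of the simplex. It gives no rate and does not relate the dissimilarity to a distance between max-stable laws.

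On the first question, weak convergence of max-stable laws is equivalent to weak convergence of their angular measures (Molchanov, 2008). Hashorva (2025) and Costacèque and Decreusefond (2025) bounded distances between max-stable laws from above by discrepancies between their spectral representations. Inference on the angular measure needs inequalities in the opposite direction.

On the second question, Capéraà et al. (1997) observed that the law of the angle of a bivariate maximum determines the Pickands dependence function. A multivariate form of this fact is implicit in the choice probabilities of McFadden (1978). Rank-based estimators of the Pickands function converge at rate $T^{-1/2}$ (Genest and Segers, 2009; Gudendorf and Segers, 2012). This rate does not transfer to the angular measure, whose density involves $p$ derivatives of that function. Padoan and Rizzelli (2022) established Bayesian consistency. To our knowledge, the optimal rate for recovering the angular measure from maxima was unknown for every $p\ge3$.

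We answer both questions without regularity conditions on the angular measure. Theorem 1 characterizes the Wasserstein and total variation distances between max-stable laws up to constants. Theorem 2 shows that the unthresholded angles of the maxima determine the Wasserstein distance, with a sharp modulus. Theorem 3 gives the minimax rates, and Corollary 1 applies the results to clustering.

The proofs treat the recovery of the angular measure as a decompounding problem for the maximum operation, in the spirit of Buchmann and Grübel (2003) for sums. Fine detail survives in the maxima because several coordinates can be produced by one event, the concurrence studied by Dombry et al. (2018).

## 2 Methods

### 2.1 Statistical framework

Fix $p\ge2$. Positive constants $c,C$ depend only on $p$, unless indicated otherwise, and may change between occurrences. Operations on vectors are componentwise, $x_+=x\vee0$, and $\min x$ is the smallest coordinate of $x$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $L_1$-norm. For a vector $y$ whose coordinates have mean $\bar y$, put $[y]=y-\bar y$. The centred log-ratio transformation is $\operatorname{clr}\theta=[\log\theta]$.

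Let $\Delta$ and $\Delta^\circ$ be the closed and open unit simplices in $\mathbb R^p$. Let $\mathcal H$ be the set of all angular measures, that is, probability measures $H$ on $\Delta$ with $\int\theta_j\,dH=1/p$ for every $j$. Each $H$ defines a max-stable law with standard Gumbel margins,
$$
F_H(x)=e^{-V(x)},\qquad V(x)=p\int\max_j\theta_je^{-x_j}\,dH(\theta).
$$
We write $Y\sim F_H$, and use primes for objects attached to a second measure $H'$. If $\Gamma_1<\Gamma_2<\cdots$ is a unit Poisson process and $\Theta_1,\Theta_2,\ldots$ are independent draws from $H$, then (de Haan, 1984)
$$
e^Y\overset{d}{=}\max_i\,p\Theta_i/\Gamma_i. \tag{1}
$$

**Assumption 1.** The observations $X_1,\ldots,X_T$, $T\ge2$, are independent and identically distributed. They have continuous margins and the copula of $F_H$ for some $H\in\mathcal H$.

With $W_1$ the Euclidean 1-Wasserstein distance, define
$$
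W_M(H,H')=W_1(F_H,F_{H'}),\qquad W_S(H,H')=W_1(H,H'),
$$
$$
W_A(H,H')=W_1(\operatorname{clr}_\#H,\operatorname{clr}_\#H').
$$
The last two are the simplex and Aitchison dissimilarities of Gasser et al. (2026). The distance $W_A$ is defined only for measures on $\Delta^\circ$ and may be infinite.

### 2.2 Aitchison coordinates for arbitrary angular measures

For $J\subset\{1,\ldots,p\}$ with $|J|\ge2$, define a measure on the hyperplane $\{a\in\mathbb R^J:\sum_ja_j=0\}$ by
$$
G_J(\cdot)=G_J^H(\cdot)=p\int_{\min\theta_J>0}(\min\theta_J)\,\mathbf 1\{\operatorname{clr}\theta_J\in\cdot\}\,dH(\theta).
$$
This is the angular measure of the subvector $J$ with the minimum as radius, a choice familiar from hidden regular variation (Mitra and Resnick, 2011). Its total mass is the joint tail dependence coefficient $\chi_J\le1$.

We use two norms for a finite signed measure $\gamma$ on this hyperplane:
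$$
\|\gamma\|_A=\sup_{|\phi|\le1,\ \operatorname{Lip}\phi\le1}\int\phi\,d\gamma,\qquad
\|\gamma\|_S=\sup_\varphi\int\frac{\varphi(e^a)}{\min e^a}\,d\gamma(a).
$$
The first is the bounded Lipschitz norm, the usual version of $W_1$ for measures of unequal mass. In the second, $\varphi$ ranges over the 1-Lipschitz functions on $[0,\infty)^J$ that are homogeneous of degree one and vanish whenever a coordinate does. Unless stated otherwise, sums over $J$ run over $|J|\ge2$.

### 2.3 Wasserstein distances between angles of maxima

Let $Q_H$ be the law of $e^Y/|e^Y|_1$. It involves no threshold, and it is concentrated on $\Delta^\circ$ for every $H$. Its empirical counterpart $\widehat Q$ puts mass $1/T$ at each of the points
$$
\frac{e^{\widehat Y_t}}{|e^{\widehat Y_t}|_1},\qquad \widehat Y_{tj}=-\log\Bigl(-\log\frac{\operatorname{rank}X_{tj}}{T+1}\Bigr).
$$
Consider three costs on $\Delta^\circ$:
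$$
d_A(\theta,\theta')=|\operatorname{clr}\theta-\operatorname{clr}\theta'|,\qquad
c_A(\theta,\theta')=(1+|\operatorname{clr}\theta|+|\operatorname{clr}\theta'|)\,d_A(\theta,\theta'),
$$
$$
c_S(\theta,\theta')=\log\Bigl(1+\frac{|\theta-\theta'|_1}{\min\theta\wedge\min\theta'}\Bigr).
$$
The first is the Aitchison distance. The last is a version of the distance-ratio metric of Gehring and Osgood (1979).

Let $\rho(Q,Q')$, $\rho_A(Q,Q')$ and $\rho_S(Q,Q')$ be the suprema of $\int\Phi\,d(Q-Q')$ over functions $\Phi$ whose increments are bounded by $d_A$, $c_A$ and $c_S$, respectively. Thus $\rho$ is the ordinary Wasserstein–Aitchison distance, and $\rho\le\rho_A$. Each of the three is at most the expected cost of any coupling.

### 2.4 Estimation of the angular measure

For a probability measure $Q$ on $\Delta^\circ$ with $\int|\operatorname{clr}\theta|\,dQ<\infty$, put
$$
V_{Q,J}(x)=\exp\int\max_{j\in J}\{(\operatorname{clr}\theta_J)_j-x_j\}\,dQ(\theta).
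$$
For $Q=\widehat Q$, this is the rank-based, endpoint-corrected Capéraà–Fougères–Genest estimator for the subvector $J$.

On $B_J=\{x\in[0,\infty)^J:\min x\le1\}$, the function $-V_{Q,J}$ is the distribution function of a finite signed measure $m_{Q,J}$, its mixed derivative; see Lemma 1. Fix a Lipschitz function $w$ that vanishes outside $(0,1)$ and satisfies $\int w(u)e^{-u}du=1$. Define the signed measure $\mathcal G_J(Q)$ by
$$
\int\phi\,d\mathcal G_J(Q)=\int\phi([x])\,w(\min x)\,dm_{Q,J}(x).
$$
For $\bullet\in\{A,S\}$, the estimator $\widehat H_\bullet$ is any element of $\mathcal H$ that minimizes, to within $1/T$,
$$
H\longmapsto\sum_J\|G_J^H-\mathcal G_J(\widehat Q)\|_\bullet. \tag{2}
$$
The problem is convex because $G_J^H$ is linear in $H$. It involves no bandwidth.

## 3 Equivalence of Wasserstein Distances

**Theorem 1 (Max-stable laws and angular measures).** *For all $H,H'\in\mathcal H$,*
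$$
c\sum_J\|G_J-G_J'\|_A\;\le\;W_M(H,H')\;\le\;C\sum_J\|G_J-G_J'\|_A .
$$
*The same inequalities hold when $W_M$ and $\|\cdot\|_A$ are both replaced by total variation.*

The dissimilarities of Gasser et al. (2026) compare with $W_M$ as follows.

**Proposition 1 (Comparison of dissimilarities).**

*(i) We have $W_M\le CW_S$. For measures on $\Delta^\circ$, also $W_S\le CW_A$.*

*(ii) For measures concentrated on $\{\min\theta\ge m\}$, $m>0$, we have $W_A\le C_mW_M$.*

*(iii) If $p=2$, then $W_S\le CW_M$. If $p\ge3$, then $W_S\le CW_M^{1/2}$, and the exponent $1/2$ cannot be increased.*

The next lemma shows that passing from the angles of the maxima to the angular measure is a Lipschitz operation, although it involves up to $p$ derivatives. It applies equally to laws $Q$ that do not come from a max-stable vector, such as $\widehat Q$.

**Lemma 1 (Stable inversion).** *The measures $m_{Q,J}$ exist, and $\mathcal G_J(Q_H)=G_J^H$. If $|\operatorname{clr}\theta|$ has mean at most $L$ under both $Q$ and $Q'$, then*
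$$
\|\mathcal G_J(Q)-\mathcal G_J(Q')\|_\bullet\le C_L\,\rho_\bullet(Q,Q'),\qquad\bullet\in\{A,S\}.
$$

**Theorem 2 (Wasserstein–Aitchison distance without a threshold).** *Let $H\ne H'$ and $\delta=\rho(Q_H,Q_{H'})$. Then $\delta>0$ and*
$$
\delta\le W_M(H,H')\le C\,\delta\log(e+1/\delta).
$$
*For $p=2$, the logarithm can be removed. For every $p\ge3$, there are pairs with $\delta\to0$ and $W_M\ge c\,\delta\log(e+1/\delta)$.*

Sections S1–S3 of the Supplementary Material contain the proofs.

## 4 Optimal Estimation and Clustering from Maxima

For a loss $W$, the minimax risk is $\inf_{\widehat H}\sup\mathbb E\,W(\widehat H,H)$. The infimum runs over all estimators with values in $\mathcal H$, and the supremum over all distributions satisfying Assumption 1.

**Theorem 3 (Minimax rates).** *The minimax risk is at least $c$ times the corresponding entry of the table.*

| Loss | $p=2$ | $p=3$ | $p\ge4$ |
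|---|---|---|---|
| $W_M$ | $T^{-1/2}$ | $T^{-1/2}$ † | $T^{-1/(p-1)}$ |
| $W_S$ | $T^{-1/2}$ | $(T\log T)^{-1/3}$ † | $T^{-1/(p-1)}$ † |

*It is at most $C$ times that entry, multiplied by $\log T$ in the cases marked †. The upper bounds are attained by $\widehat H_A$ in the first row and for $p=2$, and by $\widehat H_S$ otherwise.*

*If the margins are known, all lower bounds remain valid except that for $W_S$ with $p=3$. In that case the minimax risk falls to at most $CT^{-1/2}(\log T)^2$.*

Denote the upper bound in the first row by $r_T$, so that $r_T$ is $T^{-1/2}$, $T^{-1/2}\log T$ or $T^{-1/(p-1)}$. This is also the classical bound for the empirical measure of $T$ direct draws from $H$ (Fournier and Guillin, 2015). Maxima thus give the same exponents as direct draws, with one exception.

The exception arises near an edge of the simplex. A third angular coordinate of size $\varepsilon$ is visible in only about $T\varepsilon$ maxima, those whose first two coordinates are large. At that level, ranks determine the ratio of the first two coordinates to precision $(T\varepsilon)^{-1/2}$. Resolving the scale $\varepsilon$ then requires $T\varepsilon^3\gtrsim1$. Section S5 makes this rigorous up to a logarithm.

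For clustering, consider $n$ random vectors with continuous margins, each observed through $T$ independent copies. Dependence between the $n$ vectors is unrestricted, and their copulas need not be exactly max-stable. Let $Q_i$ be the law of the angle of vector $i$ on unit Fréchet margins, and let $\widehat Q_i$ be as in Section 2.3. Attach to the vectors angular measures $H_i$, whose $K\ge2$ distinct values define the groups. Put
$$
b=\max_i\rho(Q_i,Q_{H_i}),\qquad s=\min_{H_i\ne H_l}W_M(H_i,H_l).
$$

**Corollary 1 (Clustering).** *Form $K$ clusters from the dissimilarities $\rho(\widehat Q_i,\widehat Q_l)$ by single, complete or average linkage, or by global $K$-medoids. The probability of an incorrect partition is at most*
$$
Cn^2(r_T+b)\,\frac{\log(e+1/s)}{s}.
$$

Here $b=0$ for extreme-value copulas. For block maxima from distributions in the corresponding domains of attraction, $b\to0$ as the block length grows, because fixed Gumbel margins give uniform integrability. No projection or restriction to the open simplex is needed.

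Theorem 3 and Corollary 1 are proved in Sections S4 and S5.

## 5 Conclusion

Aitchison coordinates describe the Wasserstein geometry of all max-stable laws, once angles are weighted by their smallest coordinate and subvectors are included. The angles of the maxima give stable access to this geometry, and they yield the minimax exponents for estimating the angular measure in every dimension.

Several questions remain. Three entries of Theorem 3 have a gap of one logarithm, and we have not optimized the dependence of the constants on $p$. The clustering dissimilarity is a finite transport problem, but the convex problem (2) is infinite-dimensional and its numerical solution has not been studied. Finally, the maxima are assumed independent over time.

---

# Supplementary Material

## S1 Max-stable laws and angular measures

The exponent measure $\mu$ is the image of $pe^{-t}dt\,dH(\theta)$ under $(t,\theta)\mapsto t+\log\theta\in[-\infty,\infty)^p$. It satisfies $\mu\{y\not\le x\}=V(x)$ and
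$$
\int h(y)\,d\mu(y)=e^{-u}\int h(y+u)\,d\mu(y),\qquad u\in\mathbb R. \tag{S1}
$$
The substitution $u=t+\log\min\theta_J$ gives
$$
\int_{\min y_J>-\infty}h([y_J],\min y_J)\,d\mu(y)=\iint h(a,u)\,e^{-u}\,du\,dG_J(a). \tag{S2}
$$

By inclusion–exclusion, every $f$ on $[0,\infty)^p$ with $f(0)=0$ decomposes as
$$
f(x)=\sum_{J\ne\varnothing}f_J(x_J),\qquad f_J(x_J)=\sum_{I\subset J}(-1)^{|J\setminus I|}f(x_I,0). \tag{S3}
$$
Each $f_J$ vanishes whenever one of its arguments does. If $f$ is 1-Lipschitz, then $f_J$ is $2^p$-Lipschitz, and hence $|f_J(x_J)|\le2^p\min x_J$.

For finite signed measures $\alpha,\beta$ on $[0,\infty)^p$, the max-convolution $\alpha*\beta$ is the image of $\alpha\otimes\beta$ under $(y,z)\mapsto y\vee z$. Its distribution function is the product of those of $\alpha$ and $\beta$. The point mass $\delta_0$ is the unit.

For $\alpha$ with mass zero and finite first moment, let $\|\alpha\|=\sup_{\operatorname{Lip}f\le1}\int f\,d\alpha$. Since $y\mapsto y\vee z$ is 1-Lipschitz, $\|\alpha*\delta_z\|\le\|\alpha\|$.

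**Proof of Theorem 1.** Let $\sigma$ be the signed measure on $[0,\infty)^p$ given by
$$
\int f\,d\sigma=\int\{f(y_+)-f(0)\}\,d(\mu-\mu')(y).
$$
It has mass zero, finite first moment and distribution function $V'-V$.

For $\tau>0$, the vector $(Y+\log\tau)_+$ has distribution function $e^{-\tau V}$ on $[0,\infty)^p$. The identity
$$
e^{-\tau V}-e^{-\tau V'}=\tau(V'-V)\int_0^1e^{-\tau\{vV+(1-v)V'\}}\,dv
$$
therefore reads
$$
\operatorname{Law}(Y+\log\tau)_+-\operatorname{Law}(Y'+\log\tau)_+=\tau\,\sigma*P_\tau. \tag{S4}
$$
Here $P_\tau$ is the law of $(Z+\log\tau)_+$, where $Z$ has law $\int_0^1F_{vH+(1-v)H'}\,dv$. In particular, $Z$ has standard Gumbel margins.

*Step 1: Lower bound for $W_M$.* Take $\tau=1/(4p)$. Since $V(0),V'(0)\le p$, the measure $P_\tau$ has an atom at zero of mass $\pi_0\ge e^{-1/4}\ge3/4$. Splitting off this atom in (S4) gives
$$
W_M\ge\tau\|\sigma*P_\tau\|\ge\tau\{\pi_0-(1-\pi_0)\}\|\sigma\|\ge\|\sigma\|/(8p).
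$$

*Step 2: Upper bound for $W_M$.* Let $z\ge0$ and $u=\min z$, and let $f$ be 1-Lipschitz. By (S1),
$$
\int f\,d(\sigma*\delta_z)=e^{-u}\int\{f((y+u)\vee z)-f(z)\}\,d(\mu-\mu')(y).
$$
The integrand is a 1-Lipschitz function of $y_+$ that vanishes at zero. Hence $\|\sigma*\delta_z\|\le e^{-\min z}\|\sigma\|$. By (S4) and translation invariance,
$$
W_1\bigl(Y\vee(-\log\tau),\,Y'\vee(-\log\tau)\bigr)\le\|\sigma\|\,\mathbb E\max_je^{-Z_j}\le p\|\sigma\|.
$$
Letting $\tau\to\infty$ gives $W_M\le p\|\sigma\|$.

*Step 3: Passage to Aitchison coordinates.* Let $|\phi|\le1$ and $\operatorname{Lip}\phi\le1$. The function $f(y)=\phi([y_J])w(\min y_J)$ is $C$-Lipschitz and satisfies $f(y)=f(y_+)$ and $f(0)=0$. By (S2), $\int f\,d\sigma=\int\phi\,d(G_J-G_J')$. Thus $\|G_J-G_J'\|_A\le C\|\sigma\|$.

Conversely, apply (S3) to a 1-Lipschitz $f$ with $f(0)=0$. Singletons contribute nothing to $\int f\,d\sigma$, because the margins agree. For $|J|\ge2$, equation (S2) gives
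$$
\int f_J\,d\sigma=\int\phi_J\,d(G_J-G_J'),\qquad\phi_J(a)=\int_0^\infty f_J(a-\min a+u)\,e^{-u}\,du.
$$
The function $\phi_J$ is $C$-Lipschitz and bounded by $2^p$. Therefore $\|\sigma\|\le C\sum_J\|G_J-G_J'\|_A$.

For total variation, define $\|\cdot\|$ through Borel functions of oscillation at most one. The three steps then apply with boundedness in place of the Lipschitz bounds. ∎

**Proof of Proposition 1, apart from sharpness.** For $\phi$ as in Step 3, the function $\theta\mapsto(\min\theta_J)\phi(\operatorname{clr}\theta_J)$ has partial derivatives bounded by $2$ almost everywhere. It extends continuously by zero to $\{\min\theta_J=0\}$. Hence $\|G_J-G_J'\|_A\le CW_S$, and Theorem 1 gives $W_M\le CW_S$. The inverse of $\operatorname{clr}$ is Lipschitz, which completes (i).

For (ii), take $J=\{1,\ldots,p\}$. Then $G_J$ has density $p\min\theta$ with respect to $\operatorname{clr}_\#H$. If $f$ is 1-Lipschitz with $f(0)=0$, then $f/(p\min\theta)$ is bounded and Lipschitz on the compact set $\operatorname{clr}\{\min\theta\ge m\}$, with constants $C_m$. Extending it to the hyperplane gives $W_A\le C_m\|G_J-G_J'\|_A$.

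For (iii), we first show that
$$
cW_S\le\sum_J\|G_J-G_J'\|_S\le CW_S. \tag{S5}
$$
For $\varphi$ as in the definition of $\|\cdot\|_S$, homogeneity gives
$$
\int\frac{\varphi(e^a)}{\min e^a}\,dG_J(a)=p\int\varphi(\theta_J)\,dH(\theta),
$$
which proves the second inequality. For the first, take a 1-Lipschitz function on $\Delta$ vanishing at a vertex. Its homogeneous extension to $[0,\infty)^p$ is $C$-Lipschitz. In its decomposition (S3), the singleton terms are linear and have equal integrals under $H$ and $H'$. The other terms are bounded multiples of admissible functions $\varphi$.

Now put $\phi(a)=\varphi(e^a)/\min e^a$, so that $|\phi|\le1$. If $|J|=2$, Euler's identity gives $x\,\partial_2\varphi(1,x)=\varphi(1,x)-\partial_1\varphi(1,x)$ almost everywhere. This is bounded for $x\ge1$, and likewise with the coordinates exchanged. So $\phi$ is $C$-Lipschitz, which settles $p=2$.

In general, $|\nabla\phi(a)|\le Ce^{o(a)}$, where $o(a)=\max a-\min a$. For $\varepsilon\le1$, multiply $\phi$ by a Lipschitz cutoff equal to one for $o(a)\le\log(1/\varepsilon)$ and to zero for $o(a)\ge1+\log(1/\varepsilon)$. The product is $C/\varepsilon$-Lipschitz. Moreover, $G_J\{o>\log(1/\varepsilon)\}\le p\varepsilon$, because $\min\theta_J\le\varepsilon$ on that set. Thus $W_S\le C(W_M/\varepsilon+\varepsilon)$. As $W_M\le C$, the choice $\varepsilon=\min(1,W_M^{1/2})$ finishes the proof. ∎

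## S2 Stable inversion

**Proof of Lemma 1.**

*Step 1: A Banach algebra.* Write $B=B_J$. For $x\in B$, the box $[0,x]$ lies in $B$. These boxes form a $\pi$-system generating the Borel sets of $B$, and countably many of them cover $B$. A finite signed measure on $B$ is therefore determined by its distribution function on $B$.

Equip these measures with the total variation norm and with max-convolution followed by restriction to $B$. They form a commutative Banach algebra with unit $\delta_0$, in which distribution functions multiply.

*Step 2: The logarithm of $V_{Q,J}$.* For $a\in\mathbb R^J$ with $\sum_ja_j=0$, define
$$
\nu_a=\int_{\mathbb R}\bigl\{\delta_{(a+t)_+}|_B-\mathbf 1(t<0)\,\delta_0\bigr\}\,dt.
$$
The integrand vanishes outside $[-\max a,\,1-\min a]$, so $\nu_a$ has total variation at most $2+4|a|$. Its distribution function at $x\in B$ is
$$
\int_{\mathbb R}\bigl\{\mathbf 1(t\le\min(x-a))-\mathbf 1(t<0)\bigr\}\,dt=-\max(a-x).
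$$
Hence $\nu_Q=\int\nu_{\operatorname{clr}\theta_J}\,dQ(\theta)$ has distribution function $-\log V_{Q,J}$. Its norm is at most $2+4L$, because $|\operatorname{clr}\theta_J|\le|\operatorname{clr}\theta|$. The required measure is
$$
m_{Q,J}=-\exp(-\nu_Q),
$$
with the exponential taken in the algebra.

Let $V_J$ be the exponent function of $Y_J$. The variable $\max(Y_J-x)$ is a standard Gumbel variable shifted by $\log V_J(x)$. Taking expectations gives $V_{Q_H,J}=V_J$. Away from zero, $m_{Q_H,J}$ thus agrees on $B$ with the image of $\mu$ under $y\mapsto(y_J)_+$. Equation (S2) yields $\mathcal G_J(Q_H)=G_J^H$.

*Step 3: An inversion formula.* In the algebra,
$$
m_{Q,J}-m_{Q',J}=(\nu_Q-\nu_{Q'})*\Lambda,\qquad\Lambda=\int_0^1\exp\{-v\nu_Q-(1-v)\nu_{Q'}\}\,dv,
$$
and $\Lambda$ has total variation at most $e^{2+4L}$.

Let $f$ be a bounded Borel function on $[0,\infty)^J$ that vanishes where $\min x\ge1$. For $y\in\mathbb R^J$, put $g(y)=\int f(y\vee z)\,d\Lambda(z)$. Then
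$$
\int f\,d(m_{Q,J}-m_{Q',J})=\int\Phi\,d(Q-Q'), \tag{S6}
$$
where
$$
\Phi(\theta)=\int_{\mathbb R}\{g(\operatorname{clr}\theta_J+t)-g(0)\mathbf 1(t<0)\}\,dt.
$$
Note that $g(y)=g(0)$ for $y\le0$, and $g(y)=0$ for $\min y\ge1$.

*Step 4: The norm $\|\cdot\|_A$.* Take $f(x)=\phi([x])w(\min x)$, with $|\phi|\le1$ and $\operatorname{Lip}\phi\le1$. Then $g$ is $C_L$-Lipschitz. For $a=\operatorname{clr}\theta_J$ and $a'=\operatorname{clr}\theta'_J$, the difference $g(a+t)-g(a'+t)$ vanishes outside an interval of length at most $1+2(|a|\vee|a'|)$. Since $|a-a'|\le d_A(\theta,\theta')$, we obtain $|\Phi(\theta)-\Phi(\theta')|\le C_Lc_A(\theta,\theta')$. The claim follows from (S6).

*Step 5: The norm $\|\cdot\|_S$.* Take $f(x)=\varphi(e^x)e^{-\min x}w(\min x)$ with $\varphi$ admissible. Since $|\varphi(e^x)|\le e^{\min x}$, the function $f$ is bounded and is $C$-Lipschitz as a function of $e^x$. Because $e^{y\vee z}=e^y\vee e^z$, the same holds for $g$, with constants $C_L$.

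Let $\ell(\theta)$ be the mean of the coordinates of $\log\theta_J$. Shifting the integration variable gives
$$
\Phi(\theta)=\int_{\mathbb R}\{g(\log\theta_J+t)-g(0)\mathbf 1(t+\ell(\theta)<0)\}\,dt.
$$
Put $m=\min\theta\wedge\min\theta'$. For both $\theta$ and $\theta'$, the first term of the integrand vanishes once $e^t\ge e/m$. Consequently,
$$
|\Phi(\theta)-\Phi(\theta')|\le C_L\int_0^{e/m}\min(1,r|\theta-\theta'|_1)\,\frac{dr}{r}+C_L|\ell(\theta)-\ell(\theta')|.
$$
The integral is at most $2\log(1+e|\theta-\theta'|_1/m)\le2e\,c_S(\theta,\theta')$. Also $|\log\theta_j-\log\theta_j'|\le c_S(\theta,\theta')$ for every $j$. Equation (S6) completes the proof. ∎

**Proof of Theorem 2, apart from sharpness.** The map $y\mapsto[y]$ is an orthogonal projection, so $\delta\le W_M$. Since $\mathbb E|Y|\le C$, Theorem 1 and Lemma 1 give $W_M\le C\rho_A(Q_H,Q_{H'})$.

Let $\Phi$ be admissible for $\rho_A$, viewed as a function of $a=\operatorname{clr}\theta$. Composing it with the projection onto the ball of radius $R$ gives a $(1+2R)$-Lipschitz function. This differs from $\Phi$ by at most $(1+2|a|)(|a|-R)_+$. The Gumbel margins give $\operatorname{pr}(|[Y]|>u)\le Ce^{-cu}$, whence
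$$
W_M\le C(1+2R)\delta+Ce^{-cR}\qquad\text{for all }R>0.
$$
Thus $\delta>0$, and taking $R=c^{-1}\log(e+1/\delta)$ gives the upper bound.

If $p=2$, then $|\theta-\theta'|_1=2|\theta_j-\theta_j'|$ for either $j$. Choose the coordinate at which $\min\theta\wedge\min\theta'$ is attained. Then
$$
c_S(\theta,\theta')\le2|\log\theta_j-\log\theta_j'|\le Cd_A(\theta,\theta').
$$
Proposition 1(i), (S5) and Lemma 1 now give $W_M\le CW_S\le C\rho_S(Q_H,Q_{H'})\le C\delta$. ∎

## S3 Construction of the trivariate examples

It suffices to prove both sharpness statements for $p=3$. For larger $p$, repeat the third coordinate of $Y$. This changes $W_M$, $W_S$ and $\delta$ by bounded factors only.

### The logarithm in Theorem 2

Start from the logistic model $V(x)=(\sum_je^{-2x_j})^{1/2}$. Its exponent measure has density
$$
-\partial_1\partial_2\partial_3V=3V^{-5}\prod_je^{-2x_j}.
$$
Write $a=x_1-x_2$ and $v=x_1-x_3$, which are linear coordinates on the Aitchison plane. Fix a nonzero smooth function $\psi$ supported in $[-1,1]$. For large $L$, let $\omega$ be smooth, supported in $[0,L+1]$ and equal to one on $[1,L]$, with its first three derivatives bounded uniformly in $L$. Set
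$$
V'=V\{1+\eta\,\psi(a)\omega(v)\},\qquad\eta=c\,e^{-4L}.
$$

On the support of $\psi\omega$, the logistic density is at least a constant times $e^{-4L}V$. The mixed derivative of $V'-V$ is $O(\eta V)$. For small $c$, the function $-\partial_1\partial_2\partial_3V'$ is therefore nonnegative.

The difference $V'-V$ is homogeneous and has compact support in each coordinate separately. The perturbation thus leaves all univariate and bivariate margins unchanged. By inclusion–exclusion, the perturbed density has exponent function $V'$, so it defines some $H'\in\mathcal H$.

For $1\le v\le L$ and $|a|\le1$, we have $\min x=x_3$ and $e^{x_3}V=1+O(e^{-2v})$. Derivatives of the error obey the same bound. By (S2), $G'_{123}-G_{123}$ has density $-\eta\{\psi''(a)+O(e^{-2v})\}$ on this region. Test it against $-\psi''(a)$ times a Lipschitz cutoff in $v$. For large $L$, Theorem 1 gives
$$
W_M\ge c\,\eta L.
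$$

The density of $(Y_1-Y_2,Y_1-Y_3)$ at $(a,v)$ is
$$
\int_{\mathbb R}\partial_1\partial_2\partial_3e^{-e^tV(x)}\,dt=-\partial_1\partial_2\partial_3\log V(x).
$$
The corresponding densities under $H'$ and $H$ therefore differ by $-\partial_1\partial_2\partial_3\log(1+\eta\psi\omega)$. This difference is $O(\eta)$. It vanishes for $1<v<L$, where the logarithm does not depend on $x_3$. For each $v$ it integrates to zero in $a$, being a derivative in $x_2$.

Transport in the $a$-direction within the two remaining bounded rectangles gives $\delta\le C\eta$. Since $x\log(e+1/x)$ is increasing, $W_M\ge c\,\delta\log(e+1/\delta)$. ∎

### The exponent in Proposition 1(iii)

Let $q$ be the probability density on $[-1,1]$ proportional to $e^{-a/2}\cos^2(\pi a/2)$. Then $\sqrt q$ is Lipschitz on $\mathbb R$, and $\int e^aq(a)\,da=1$ by symmetry. For small $\varepsilon>0$, put
$$
b_\pm(a)=\varepsilon\{1\pm\cos(a/\varepsilon)\},\qquad\beta_\pm=1-\int b_\pm(a)q(a)\,da\in[1/2,1].
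$$
Define $H_\pm\in\mathcal H$ by requiring, for all $\varphi$ homogeneous of degree one and bounded on $\Delta$,
$$
3\int\varphi\,dH_\pm=\int\varphi(e^a,1,b_\pm(a))\,q(a)\,da+\beta_\pm\varphi(0,0,1).
$$
We have
$$
b_-(a)=b_+(a+\pi\varepsilon),\qquad|\beta_+-\beta_-|\le C\varepsilon^2, \tag{S7}
$$
the second relation following by integration by parts.

Consider $\varphi(\theta)=\theta_3\cos\{\varepsilon^{-1}\log(\theta_1/\theta_2)\}$ on the convex set $\{\theta\in\Delta:|\log(\theta_1/\theta_2)|\le1,\ \theta_3\le2\varepsilon\}$. Its gradient there is bounded uniformly in $\varepsilon$. It therefore extends to a $C$-Lipschitz function on $\Delta$ vanishing at $(0,0,1)$. Since $3\int\varphi\,d(H_+-H_-)=2\varepsilon\int\cos^2(a/\varepsilon)q(a)\,da$,
$$
W_S(H_+,H_-)\ge c\,\varepsilon. \tag{S8}
$$

On the other hand, $G_{12}^+=G_{12}^-$. For $J$ containing $3$,
$$
\int\phi\,dG_J^\pm=\int b_\pm(a)\,\phi\bigl(\operatorname{clr}\{(e^a,1,b_\pm(a))_J\}\bigr)\,q(a)\,da.
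$$
In the integral for $H_-$, replace $a$ by $a-\pi\varepsilon$. This turns $b_-$ into $b_+$, and it changes $q$ and the argument of $\phi$ by $O(\varepsilon)$. As $b_+\le2\varepsilon$, we get $\|G_J^+-G_J^-\|_A\le C\varepsilon^2$. Theorem 1 gives $W_M(H_+,H_-)\le C\varepsilon^2$, which together with (S8) proves sharpness. ∎

## S4 Upper bounds for estimation and clustering

Let $Y_t$ be $X_t$ transformed to standard Gumbel margins by the true marginal distributions. Let $Q$ be the law of $e^{Y_t}/|e^{Y_t}|_1$, and let $\widetilde Q$ be the empirical law of these angles. Put $d=p-1$.

**Lemma 2.** *For every copula, $\mathbb E\rho_A(\widehat Q,Q)\le Cr_T$. Under Assumption 1,*
$$
\mathbb E\rho_S(\widetilde Q,Q)\le Cr_T\log T,\qquad\mathbb E\rho_S(\widehat Q,\widetilde Q)\le CT^{-1/3}(\log T)^{2/3}.
$$

**Proof.**

*Step 1: Chaining.* We use the multiscale argument of Dudley (1969), on shells as in Fournier and Guillin (2015). Partition $\Delta^\circ$ into shells $S_l$, $l\ge0$, of probabilities $q_l$. Take nested partitions of $S_l$ into $N_{l,m}$ cells, $m\ge0$.

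Normalize the test functions to vanish at the barycentre. Suppose that they are bounded by $\omega_{l,0}$ on $S_l$, and that they oscillate by at most $\omega_{l,m}$ on cells of level $m-1$, where $\omega_{l,m}\to0$ as $m\to\infty$. Telescoping piecewise constant approximations and applying Cauchy–Schwarz at each level gives
$$
\mathbb E\sup_\Phi\int\Phi\,d(\widetilde Q-Q)\le\sum_{l,m\ge0}\omega_{l,m}\min\bigl\{2q_l,\,(N_{l,m}q_l/T)^{1/2}\bigr\}. \tag{S9}
$$
Put $u_m=2^{-m}\min(1,2^{md/2}T^{-1/2})$. Then $\sum_mu_m\le Cr_T$ and $\sum_m(m+1)u_m\le Cr_T\log T$.

For $\rho_A$, use the shells $l\le|\operatorname{clr}\theta|<l+1$ and dyadic cubes of side $2^{-m}$ in Aitchison coordinates. Then
$$
q_l\le Ce^{-cl},\qquad N_{l,m}\le C(1+l)^d2^{md},\qquad\omega_{l,m}\le C(1+l)^22^{-m}.
$$
The bound on $q_l$ uses only the Gumbel margins. Hence $\mathbb E\rho_A(\widetilde Q,Q)\le Cr_T$.

*Step 2: Sampling error for $\rho_S$.* Fix $i\ne j$ and $z\ge1$. Among the points $x$ in (1), the one maximizing $\max(x_i/z,x_j)$ has an angle with law proportional to $\max(\theta_i/z,\theta_j)\,dH(\theta)$. If $e^{Y_i}\ge ze^{Y_j}$, this angle satisfies $\theta_i/z\ge\theta_j$. Therefore
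$$
\operatorname{pr}(e^{Y_i}\ge ze^{Y_j})\le\frac{\int(\theta_i/z)\,dH}{\int\theta_j\,dH}=\frac1z.
$$
A union bound gives $Q\{\min\theta\le\varepsilon\}\le C\varepsilon$.

Use the shells $2^{-l-1}<\min\theta\le2^{-l}$ and dyadic cubes of side $2^{-l-m}$ in the affine hull of $\Delta$. Each shell lies in $p$ slabs of width $C2^{-l}$, so
$$
q_l\le C2^{-l},\quad N_{l,m}\le C2^{(l+m)d-l},\quad\omega_{l,0}\le C(1+l),\quad\omega_{l,m}\le C2^{-m}\ \ (m\ge1).
$$
The terms of (S9) are at most $C(1+l)u_l$ for $m=0$, and at most $Cu_{l+m}$ for $m\ge1$. Their sum is at most $Cr_T\log T$.

*Step 3: Rank error for $\rho_A$.* Fix a coordinate, and let $\xi_k$ be the value of $Y_{tj}-\widehat Y_{tj}$ at its $k$th largest observation. The derivative of $\log\{-\log(1-u)\}$ is at most $1/\{u(1-u)\}$. Hence
$$
|\xi_k|\le\Bigl|\operatorname{logit}U_{(k)}-\operatorname{logit}\frac k{T+1}\Bigr|,
$$
where $U_{(k)}$ is a uniform order statistic. The odds of $U_{(k)}$ are distributed as a ratio of gamma variables with shapes $k$ and $T+1-k$. Since $\mathbb E\log^2(\Gamma_k/k)\le C/k$,
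$$
\mathbb E\xi_k^2\le C/k_*,\qquad k_*=\min(k,T+1-k). \tag{S10}
$$

It follows that $T^{-1}\sum_t\mathbb E|\widehat Y_t-Y_t|^{3/2}\le CT^{-3/4}$. Both $\mathbb E|Y_t|^3$ and $T^{-1}\sum_t|\widehat Y_t|^3$ are at most $C$. Coupling each observation with its rank version and using Hölder's inequality gives $\mathbb E\rho_A(\widehat Q,\widetilde Q)\le CT^{-1/2}$.

*Step 4: Rank error for $\rho_S$.* Positive vectors $x,x'$ with angles $\theta,\theta'$ satisfy $|\theta-\theta'|_1\le2|x-x'|_1/(|x|_1\vee|x'|_1)$. Hence
$$
c_S(\theta,\theta')\le\log\Bigl(1+\frac{2|x-x'|_1}{\min x\wedge\min x'}\Bigr).
$$
Apply this to $e^{Y_t}$ and $e^{\widehat Y_t}$. With $\kappa=\log(T+1)$, we have $e^{-\widehat Y_{tj}}\le\kappa$. The cost of observation $t$ is thus at most
$$
\sum_j\log_+(e^{-Y_{tj}}/\kappa)+\sum_j\log\bigl(1+2\kappa|e^{Y_{tj}}-e^{\widehat Y_{tj}}|\bigr).
$$
The first sum has expectation $O(1/T)$, since $e^{-Y_{tj}}$ is standard exponential.

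At the $k$th largest observation, $|e^{Y_{tj}}-e^{\widehat Y_{tj}}|\le(T+1)k^{-1}|\xi_k|e^{|\xi_k|}$. The corresponding term of the second sum is at most $|\xi_k|+\log\{1+2\kappa(T+1)|\xi_k|/k\}$. Jensen's inequality and (S10) give
$$
\mathbb E\rho_S(\widehat Q,\widetilde Q)\le\frac C{\sqrt T}+\frac CT\sum_{k=1}^T\log\Bigl(1+\frac{C\kappa T}{k\sqrt{k_*}}\Bigr).
$$
The terms with $k>(T+1)/2$ contribute $O(\kappa T^{-1/2})$. The others contribute $O\{(\kappa T)^{2/3}/T\}$, because $\int_0^\infty\log(1+zk^{-3/2})\,dk=Cz^{2/3}$. ∎

**Proof of the upper bounds in Theorem 3.** The first moments of $|\operatorname{clr}\theta|$ under $\widehat Q$ and $Q_H$ are bounded by a deterministic constant. By (2), the triangle inequality and Lemma 1,
$$
\sum_J\|G_J^{\widehat H_\bullet}-G_J^H\|_\bullet\le C\rho_\bullet(\widehat Q,Q_H)+1/T.
$$
Theorem 1, (S5) and Lemma 2 now give
$$
\mathbb EW_M(\widehat H_A,H)\le Cr_T,\qquad\mathbb EW_S(\widehat H_S,H)\le Cr_T\log T+CT^{-1/3}(\log T)^{2/3}.
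$$
For $p=2$, Proposition 1(iii) transfers the first bound to $W_S$. These are the stated upper bounds.

With known margins, use $\widetilde Q$ in (2). Choosing the minimizer from a countable $W_S$-dense subset of $\mathcal H$ ensures measurability. By Chebyshev's inequality, the moment condition of Lemma 1 holds with a fixed $L$ except on an event of probability $O(1/T)$. Since $W_S$ is bounded, the risk is at most $Cr_T\log T$. For $p=3$, this equals $CT^{-1/2}(\log T)^2$. ∎

**Proof of Corollary 1.** We use the separation argument of Gasser et al. (2026). By Theorem 2, the laws $Q_{H_i}$ of distinct groups are at $\rho$-distance at least $s_0=cs/\log(e+1/s)$. Let $D=\sum_i\rho(\widehat Q_i,Q_{H_i})$. Lemma 2 gives $\mathbb ED\le Cn(r_T+b)$.

Dissimilarities within groups are at most $D$, and those between groups are at least $s_0-D$. Suppose that $(n+1)D<s_0$. Each linkage then completes all merges within groups before making any other merge.

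A set with one medoid per group costs at most $nD$, whereas a set missing a group costs at least $s_0-D>nD$. An optimal set therefore has one medoid per group, and the nearest-medoid assignment is correct. Markov's inequality for $D$ finishes the proof. ∎

## S5 Lower bounds for estimation

**Proof of the lower bounds in Theorem 3.**

*Step 1: Information in one maximum.* Suppose that $H$ and $H'$ are concentrated on $\{\min\theta\ge1/(2p)\}$. As in the simulation method of Schlather (2002), only finitely many points matter in (1). Indeed, those with $\Gamma_i>2p\Gamma_1$ are dominated by the first. The number of remaining points is independent of the angles and has mean $2p$. By data processing, the Kullback–Leibler divergences satisfy
$$
\operatorname{KL}(F_H,F_{H'})\le2p\operatorname{KL}(H,H'). \tag{S11}
$$

*Step 2: Bounds with known margins.* Let $N$ be the $d$th power of an integer, and put $h=cN^{-1/d}$. Take a cubic grid $z_1,\ldots,z_N$ of mesh $4h$, centred at the barycentre of $\Delta$, and a unit vector $v$ parallel to $\Delta$. For $\omega\in\{-1,1\}^N$ and $0<\varepsilon\le1/2$, set
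$$
H_\omega=\frac1N\sum_{i=1}^N\Bigl\{\frac{1+\varepsilon\omega_i}4(\delta_{z_i+hv}+\delta_{z_i-hv})+\frac{1-\varepsilon\omega_i}2\,\delta_{z_i}\Bigr\}.
$$
For small $c$, these are angular measures concentrated on $\{\min\theta\ge1/(2p)\}$.

Signed sums of the functions $(h-|\theta-z_i|)_+$ are 1-Lipschitz. They show that
$$
W_S(H_\omega,H_{\omega'})\ge\frac{\varepsilon h}N\,\#\{i:\omega_i\ne\omega_i'\}.
$$
By Proposition 1(i)–(ii), the same bound holds for $W_M$ up to a constant. By (S11), samples from neighbouring hypotheses have divergence at most $CT\varepsilon^2/N$.

Assouad's lemma states that, if neighbouring divergences are at most $\alpha$, every estimator of $\omega$ has worst-case expected Hamming loss at least $Ne^{-\alpha}/4$ (Tsybakov, 2009, Theorem 2.12). Rounding an estimator to the nearest $H_\omega$ at most doubles its loss. Both minimax risks are therefore at least $c\,\varepsilon N^{-1/d}$ whenever $T\varepsilon^2\le N$.

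Taking $N=1$ and $\varepsilon=T^{-1/2}/2$ gives $cT^{-1/2}$. Taking $N=\lceil T^{1/d}\rceil^d$ and $\varepsilon=1/2$ gives $cT^{-1/d}$. This proves all lower bounds except the one for $W_S$ with $p=3$.

*Step 3: Two trivariate models with different margins.* Take $H_\pm$ from Section S3, with $\varepsilon=c_0(T\log T)^{-1/3}$ and $c_0$ small. Step 2 covers bounded $T$, so assume that $T$ is large.

Let $\Pi$ be a Poisson process on $\mathbb R^2$ with intensity $\lambda(y)=e^{-y_2}q(y_1-y_2)$, and let $E$ be an independent standard exponential variable. A vector with unit Fréchet margins and angular measure $H_\pm$ is
$$
M^\pm=\Bigl(\max_{y\in\Pi}e^{y_1},\ \max_{y\in\Pi}e^{y_2},\ \frac{\beta_\pm}E\vee\max_{y\in\Pi}e^{y_2}b_\pm(y_1-y_2)\Bigr).
$$
Put $R=1/(8\varepsilon\log T)$. Points with $y_2\le\log R$ contribute at most $1/(4\log T)$ to the third coordinate. They can be omitted from that coordinate unless $E\ge2\log T$, an event of probability $T^{-2}$.

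Fix a smooth nondecreasing function $\zeta$ equal to zero on $(-\infty,-2]$ and to one on $[-1,\infty)$. Define the increasing map
$$
\Psi(u)=u+\pi\varepsilon\,\zeta(u-\log R).
$$
Under the first hypothesis, we observe copies of $M^+$. Under the second, we observe copies of $M^-$ with its first coordinate replaced by $\exp\Psi(\log M_1^-)$. This replacement preserves the copula, and hence the angular measure $H_-$.

Let $\Pi^\Psi$ be the image of $\Pi$ under $y\mapsto(\Psi(y_1),y_2)$. A point with $y_2>\log R$ has $y_1>\log R-1$. By (S7), it satisfies
$$
b_-(y_1-y_2)=b_+(\Psi(y_1)-y_2).
$$
Outside the event $E\ge2\log T$, the two observed vectors are therefore the same function of $(\Pi,\beta_+/E)$ and of $(\Pi^\Psi,\beta_-/E)$, respectively.

*Step 4: The two samples cannot be distinguished.* The intensity of $\Pi^\Psi$ is
$$
\lambda^\Psi(y)=\lambda(\Psi^{-1}(y_1),y_2)\,(\Psi^{-1})'(y_1).
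$$
We have $\Psi^{-1}(u)=u+O(\varepsilon)$ and $(\Psi^{-1})'=1+O(\varepsilon)$, and $\sqrt q$ is Lipschitz. Hence
$$
\bigl|\sqrt{\lambda^\Psi(y)}-\sqrt{\lambda(y)}\bigr|\le C\varepsilon\,e^{-y_2/2}\,\mathbf 1\{|y_1-y_2|\le2,\ y_1\ge\log R-2\}.
$$

The two intensities agree outside a set on which both have finite mass. The squared Hellinger distance between the Poisson laws is at most that between their intensities (Reiss, 1993, Section 3.2), which is
$$
\int\bigl(\sqrt{\lambda^\Psi}-\sqrt\lambda\bigr)^2\le C\varepsilon^2/R\le C\varepsilon^3\log T.
$$
By (S7), the squared Hellinger distance between the laws of $\beta_+/E$ and $\beta_-/E$ is $O(\varepsilon^4)$.

Squared Hellinger distance is subadditive over products. The total variation distance between the two samples of size $T$ is thus at most
$$
C(T\varepsilon^3\log T)^{1/2}+2/T\le1/2,
$$
provided that $c_0$ is small enough. By the triangle inequality, every estimator then has risk at least $W_S(H_+,H_-)/4$ under one of the two hypotheses. Equation (S8) gives the lower bound $c(T\log T)^{-1/3}$. ∎

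## References

Bernard, E., Naveau, P., Vrac, M., Mestre, O. (2013). Clustering of maxima: spatial dependencies among heavy rainfall in France. *Journal of Climate* 26, 7929–7937.

Buchmann, B., Grübel, R. (2003). Decompounding: an estimation problem for Poisson random sums. *Annals of Statistics* 31, 1054–1074.

Capéraà, P., Fougères, A.-L., Genest, C. (1997). A nonparametric estimation procedure for bivariate extreme value copulas. *Biometrika* 84, 567–577.

Costacèque, B., Decreusefond, L. (2025). Stein's method for max-stable random vectors. Preprint.

de Haan, L. (1984). A spectral representation for max-stable processes. *Annals of Probability* 12, 1194–1204.

Dombry, C., Ribatet, M., Stoev, S. (2018). Probabilities of concurrent extremes. *Journal of the American Statistical Association* 113, 1565–1582.

Dudley, R.M. (1969). The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics* 40, 40–50.

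Fournier, N., Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields* 162, 707–738.

Gasser, K., Segers, J., Ragone, F. (2026). Clustering extremal dependence structures via Wasserstein distances between angular measures. arXiv:2610.21931.

Gehring, F.W., Osgood, B.G. (1979). Uniform domains and the quasi-hyperbolic metric. *Journal d'Analyse Mathématique* 36, 50–74.

Genest, C., Segers, J. (2009). Rank-based inference for bivariate extreme-value copulas. *Annals of Statistics* 37, 2990–3022.

Gudendorf, G., Segers, J. (2012). Nonparametric estimation of multivariate extreme-value copulas. *Journal of Statistical Planning and Inference* 142, 3073–3085.

Hashorva, E. (2025). Kolmogorov and Wasserstein distances between max-stable distributions. arXiv:2510.18094.

Lhaut, S., Rootzén, H., Segers, J. (2025). Simulation of multivariate extremes: a Wasserstein–Aitchison GAN approach. arXiv:2504.21438.

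McFadden, D. (1978). Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, 75–96. North-Holland.

Mitra, A., Resnick, S.I. (2011). Hidden regular variation and detection of hidden risks. *Stochastic Models* 27, 591–614.

Molchanov, I. (2008). Convex geometry of max-stable distributions. *Extremes* 11, 235–259.

O'Toole, P., Rohrbeck, C., Richards, J. (2025). Clustering of multivariate tail dependence using conditional methods. arXiv:2510.20424.

Padoan, S.A., Rizzelli, S. (2022). Consistency of Bayesian inference for multivariate max-stable distributions. *Annals of Statistics* 50, 1490–1518.

Reiss, R.-D. (1993). *A Course on Point Processes*. Springer.

Schlather, M. (2002). Models for stationary max-stable random fields. *Extremes* 5, 33–44.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vignotto, E., Engelke, S., Zscheischler, J. (2021). Clustering bivariate dependencies of compound precipitation and wind extremes over Great Britain and Ireland. *Weather and Climate Extremes* 32, 100318.
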